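# Wait, Pay, Coast: Optimal Contribution Plans for Goal-Based Wealth Management at or below the Kelly Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** A saver with positive initial wealth commits to a schedule of payments into a portfolio with lognormal returns, and must reach a goal with a prescribed probability. We determine the shape of the cheapest schedule among all deterministic schedules of nonnegative payments. Suppose the equity weight is constant or smoothly declining, and does not exceed the Kelly weight. Then every optimal plan pays during a single time window, at a continuous rate, with lump sums possible only on the first and last dates of the horizon. The single-window property persists under income constraints. For a constant such weight and a confidence of at least one half, one explicit number decides whether it is optimal to pay everything now, to pay everything at the end, or to use a continuous stream. The Kelly bound is sharp: for every larger constant weight, some goals are optimally funded by one lump sum at an intermediate date.

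## 1 Introduction

A working individual wants a retirement account to exceed a target at a fixed date, and accepts a probability $\alpha$ of falling short. A fiduciary manages the portfolio, so the individual decides only how much to pay in, and when. Halperin (2023) formulated this as an open-loop control problem. For contribution rates $u_0e^{\xi t}$, he reduced the Fokker–Planck equation (FPE) and the backward Kolmogorov equation (BKE) to a Schrödinger equation with the Morse potential. He then computed the frontier of *satisficing* plans, those that meet the goal at the required confidence.

That analysis does not say which satisficing plan is best, or whether it is exponential at all. Our formulation differs in two respects. First, we admit every deterministic schedule, including lump sums, pauses and irregular rates. Second, we rank satisficing plans by their present value.

We prove that, for a non-increasing equity weight no larger than the Kelly weight, every optimal plan waits, pays and then coasts. The waiting and coasting periods may be empty. Payments never stop and later restart, and no lump sum occurs at an intermediate date (Theorem 1). For a constant such weight and $\alpha\le 1/2$, we find exactly when a continuous stream is needed (Theorem 2). Theorem 3 shows that the Kelly bound cannot be raised.

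The timing of contributions has a long literature under the name of dollar-cost averaging. Constantinides (1979) showed that precommitted averaging is dominated by adaptive policies, and Browne (1999) solved the goal-reaching problem with adaptive trading. Neither ranks precommitted schedules. Milevsky and Posner (2003) and Kirkby, Mitra and Nguyen (2020) analyze prescribed schedules. Dhaene *et al.* (2005) and Brown (2021) replace terminal wealth by tractable bounds. Gach and Hochgerner (2026) prove local concavity of quantiles of certain finite lognormal sums far enough in the left tail. We know of no earlier result giving the shape of the optimal schedule under the exact probability constraint.

The difficulty is that a goal is a step-function payoff, so arguments based on concave utility do not apply. We use no convexity of the set of satisficing plans. Instead we derive two scalar equations for the marginal value of a payment, and control their signs through the structure of generalized gamma convolutions.

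Section 2 sets up the problem and states four propositions that hold for arbitrary plans. Section 3 deduces the theorems, and Section 4 is a summary. The propositions are proved in Appendices A, B and C.

## 2 The cheapest satisficing plan

### 2.1 Portfolio dynamics

Cash earns the rate $\rho$. Equity has mean return $\hat r>\rho$ and volatility $\hat\sigma$. The account holds a deterministic, continuously differentiable fraction $\omega(t)>0$ in equity. With cumulative net contributions $C_t$, its value obeys
$$d\Pi_t=\big(\rho+\omega(\hat r-\rho)\big)\Pi_t\,dt+\omega\hat\sigma\,\Pi_t\,dW_t+dC_t .$$
The Kelly (growth-optimal) weight is $\omega_K=(\hat r-\rho)/\hat\sigma^2$. Put $\theta=\omega_K/\omega$.

From now on, all amounts are discounted at the rate $\rho$, and time is measured by the accumulated variance $\int\omega^2\hat\sigma^2dt$. In these units the horizon is $v$, the initial wealth is $x_0>0$ and the goal is $K$.

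A *plan* is a finite positive measure $\mu$ on $[0,v]$. Its cost is its total mass $|\mu|$. Wealth is
$$X_t=x_0G_{0,t}+\int_{[0,t]}G_{s,t}\,\mu(ds),\qquad G_{s,t}=\exp\Big(W_t-W_s+\int_s^t\big(\theta(u)-\tfrac12\big)du\Big).\tag{1}$$
For $\alpha\in(0,1)$, the problem is
$$\text{minimize }|\mu|\quad\text{subject to}\quad P(\mu):=\mathbb P(X_v\ge K)\ge1-\alpha .\tag{2}$$

Let $q$ be the $\alpha$-quantile of $G_{0,v}$. We assume in (2) that $K>x_0q$, since otherwise no payment is needed. The plan $(K-x_0q)\delta_v$ is satisficing, so it suffices to consider *regular* plans, meaning those with $\mu\{v\}<K$. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

### 2.2 The marginal value of a payment

Define the *required wealth*
$$R_t=G_{t,v}^{-1}\Big(K-\int_{(t,v]}G_{s,v}\,\mu(ds)\Big).$$
It is independent of $X_t$, and the goal is met exactly when $X_t\ge R_t$. The law of $X_t$ solves the FPE, while the success probability $V(t,x)=\mathbb P(R_t\le x)$ solves the BKE.

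**Proposition 1.** *For $t>0$, $X_t$ has a unimodal density $f_t$ in the Schwartz class. On regular plans, $P$ is weakly continuous. There is a positive function $J^\mu(t)$, $0\le t\le v$, jointly continuous in $(t,\mu,K)$, such that for regular $\mu,\mu'$*
$$P(\mu')-P(\mu)=\int_0^1\!\!\int J^{\mu+\lambda(\mu'-\mu)}(t)\,(\mu'-\mu)(dt)\,d\lambda .\tag{3}$$
*For $t>0$, $J^\mu(t)=\mathbb E f_t(R_t)$.*

Thus $J=J^\mu$ is the gain in success probability per extra dollar paid at time $t$. This is a version of the quantile sensitivity formula of Gouriéroux, Laurent and Scaillet (2000).

### 2.3 From the Kolmogorov equations to two equations of motion

Let $\mathsf Dg=(xg)'$. For a differential operator $\mathcal O$ with polynomial coefficients, put $\langle\mathcal O\rangle_t=\mathbb E[(\mathcal Of_t)(R_t)]$. Define
$$a=\frac{\langle\partial_x\rangle}{J},\qquad \Theta=\frac{\langle\mathsf D\rangle}{J},\qquad b=\Theta^2-\frac{\langle\mathsf D^2\rangle}{J}.\tag{4}$$
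When $V$ is smooth, $a$ and $\Theta$ are the averages of $-V_{xx}/V_x$ and $-xV_{xx}/V_x$ with weight $f_tV_x/J$. They are the absolute and relative risk aversion induced by the goal.

**Proposition 2.** *For a regular plan, $a$ is continuous on $(0,v]$, and $b$ is locally bounded there and continuous away from the atoms of $\mu$. On $(0,v]$,*
$$d\log J=(\Theta-\theta)\,dt,\qquad d\Theta=a\,d\mu-b\,dt .\tag{5}$$
*If $0<t<v$ and either $\Theta(t)\ge1$ or $\Theta(t-)\ge1$, then $a(t)>0$.*

### 2.4 Two inequalities

The following sign rule is the main technical result.

**Proposition 3.** *For every regular plan and $0<t<v$, $a(t)>0$ implies $b(t)\ge0$.*

The second inequality compares the left tail of log-wealth with a Gaussian tail. It is an equality for a single initial payment.

**Proposition 4.** *For any plan and $t>0$, let $p$ be the density of $\log X_t$. If $\mathbb P(\log X_t\le y)=\Phi(z)$ with $-\infty<z<-\sqrt t$, then*
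$$p'(y)\ge \frac{|z|}{\sqrt t}\,p(y).$$

None of the four propositions restricts the size or monotonicity of $\theta$.

## 3 Optimal contribution policy: a single window

### 3.1 The shape of optimal plans

**Theorem 1.** *Suppose $\theta\ge1$ and $\theta$ is nondecreasing. Then (2) has a solution. The support of every solution is a single closed interval $[t_1,t_2]$, possibly a point, and*
$$\mu(dt)=c_0\,\delta_0(dt)+u(t)\mathbf 1_{(t_1,t_2)}(t)\,dt+c_v\,\delta_v(dt),\qquad c_0,c_v\ge0 .$$
*On $(t_1,t_2)$ we have $\Theta=\theta$, and the rate is the continuous function*
$$u=(\theta'+b)/a .\tag{6}$$

*The support of every optimal plan remains an interval if we add to (2) either or both of these constraints:*

- *$\mu[0,t]\le\bar m(t)$ for all $t$, where cumulative income $\bar m$ is strictly increasing;*
- *$\mu(dt)\le\bar u(t)\,dt$, where the cap $\bar u$ is positive and integrable.*

**Proof.** *Existence and the first-order condition.* The satisficing plans of cost at most $K-x_0q$ form a nonempty weakly compact set, so a solution $\mu$ exists.

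No plan of the same cost can have $P>1-\alpha$, because a slightly smaller multiple of it would still be satisficing. In particular $P(\mu)=1-\alpha$. Now move mass $\varepsilon$ from near a point $s$ of the support to a date $t$. By (3), this changes $P$ by $\varepsilon\,(J(t)-J(s)+o(1))$. Hence
$$\operatorname{supp}\mu\subset\operatorname{argmax}J.\tag{7}$$
So far we have used no assumption on $\theta$.

*The gap property.* We claim that, for any regular plan, $J$ has no local minimum in an open interval that carries no mass.

Suppose $t_0$ is such a minimum. Then $\Theta(t_0)=\theta(t_0)\ge1$, so $a>0$ near $t_0$. By (5) and Proposition 3, near $t_0$ we have
$$(\log J)''=-b-\theta'\le0 .$$
A concave function is constant near a local minimum. So $J$ is constant near $t_0$, and since $b,\theta'\ge0$, so is $\theta$.

For small $y>0$ write $G=G_{t_0,t_0+y}$. Then $X_{t_0+y}=GX_{t_0}$ and $R_{t_0}=R_{t_0+y}/G$. Weighting by $G^{-1}$ shifts the mean of $\log G^{-1}$ by $y$, so
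$$J(t_0+y)=\mathbb E\big[G^{-1}f_{t_0}(R_{t_0+y}/G)\big]=e^{(1-\theta(t_0))y}S(y),\qquad S(y):=\mathbb Ef_{t_0}(e^yR_{t_0}).$$
Because $R_{t_0}$ has an independent lognormal factor, $S$ is a Gaussian convolution of a bounded function, and hence real-analytic. Therefore $S(y)=S(0)e^{(\theta(t_0)-1)y}$ for all $y$. But $S(y)\to0$ as $y\to\infty$, by dominated convergence. This contradiction proves the claim.

*A single window.* Suppose $s_1<s_2$ lie in the support and $\mu(s_1,s_2)=0$. By (7),
$$J(t)\le\min\{J(s_1),J(s_2)\}\qquad(s_1<t<s_2).\tag{8}$$
Then $J$ has a local minimum in the gap, which is impossible.

*No intermediate lump sums.* Let $t\in(0,v)$ lie in the support. Since $J$ is maximal at $t$, (5) gives $\Theta(t-)\ge\theta(t)\ge\Theta(t)$. Thus $a(t)>0$, while $a(t)\mu\{t\}=\Theta(t)-\Theta(t-)\le0$. So $\mu\{t\}=0$.

On $(t_1,t_2)$ the function $J$ is constant. Hence $\Theta=\theta$ there, and (5) gives (6).

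*Income constraints.* An optimal plan is still regular, because reducing a payment preserves the constraints. It therefore suffices to check (8).

Mass can always be postponed from near $s_1$ to a short interval around $t$, where the cap is slack. One can also advance the first $\varepsilon$ of mass at or after $s_2$ to such an interval $[t-\delta,t+\delta]$. For $s\ge t-\delta$, cumulative payments are then at most $\max\{\mu[0,s],\mu[0,s_1]+\varepsilon\}$. This is admissible when $\varepsilon\le\bar m(t-\delta)-\bar m(s_1)$. Neither transfer can raise $P$, which gives (8). ∎

### 3.2 Three regimes

Now let $\theta$ be constant, and put
$$z=\Phi^{-1}(\alpha),\qquad \kappa=\theta+z/\sqrt v .$$
When positive, $\kappa$ is the constant multiple of the portfolio that would maximize the $\alpha$-quantile of a single payment; compare Emmer, Klüppelberg and Korn (2001).

**Theorem 2.** *Let $\theta\ge1$ be constant and $\alpha\le1/2$. Consider (2) without income constraints.*

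1. *If $\kappa\ge1$, the unique optimal plan is the immediate payment $(K/q-x_0)\delta_0$.*
2. *If $\kappa\le0$, the terminal payment $(K-x_0q)\delta_v$ is optimal. It is the unique optimal plan if $\kappa<0$.*
3. *If $0<\kappa<1$, every optimal plan has $t_1<t_2$, so no plan made of lump sums is optimal. As $K\downarrow x_0q$, both $t_1$ and $t_2$ tend to $t_*=(1-\kappa)v$.*

**Proof.** (1) Let $\mathbb Q$ be the measure under which $W$ has drift $z/\sqrt v$. The variable $Y=\log X_v$ is a continuous convex function of the Brownian path. The median of a continuous convex function of a Gaussian vector in a Banach space is at most its mean (Kwapień, 1994). Thus $\mathbb Q(Y\le\mathbb E_{\mathbb Q}Y)\ge1/2$.

By the Neyman–Pearson lemma, among events of $\mathbb Q$-probability at least $1/2$, the event $\{W_v\le z\sqrt v\}$ has the least $\mathbb P$-probability. Hence $\mathbb P(Y\le\mathbb E_{\mathbb Q}Y)\ge\alpha$.

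The law of $X_v$ charges every interval above $\mu\{v\}$. So for every satisficing plan,
$$\log K\le\mathbb E_{\mathbb Q}Y=\log q+\mathbb E_{\mathbb Q}\log\Big(x_0+\int G_{0,s}^{-1}\mu(ds)\Big)\le\log q+\log\Big(x_0+\int e^{(1-\kappa)s}\mu(ds)\Big).$$
For $\kappa\ge1$ this gives $|\mu|\ge K/q-x_0$. Jensen's inequality in the last step is strict unless $\mu$ is concentrated at $0$.

(2) Let $\kappa<0$, so that $z<-\sqrt v$, and let $\mu$ be optimal. By (4), $\Theta(v-)=p'(y)/p(y)$, where $p$ is the density of $\log(X_v-\mu\{v\})$ and $y=\log(K-\mu\{v\})$. Proposition 4 gives
$$\Theta(v-)\ge|z|/\sqrt v=\theta-\kappa>\theta .$$
Thus $J$ is strictly increasing near $v$. If $t_2<v$, then $J$ has a local minimum in $(t_2,v)$, contrary to the gap property. So $t_2=v$. Since $J$ is constant on $[t_1,t_2]$, also $t_1=v$.

This holds for every $K$. Hence, when $\kappa<0$, the $\alpha$-quantile of $X_v$ is at most $x_0q+|\mu|$ for every plan. By continuity in $\alpha$, the same bound holds at $\kappa=0$.

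(3) If $t_1=t_2$, Theorem 1 shows that $\mu$ is a single payment at $0$ or at $v$. In either case $X_v=K$ exactly when $W_v=z\sqrt v$. Formula (A.1) below then gives
$$J(t)\ \propto\ \mathbb E\big[G_{t,v}\mid W_v=z\sqrt v\big]=\exp\Big(\kappa(v-t)-\frac{(v-t)^2}{2v}\Big).\tag{9}$$
This is the Brownian bridge expectation used by Milevsky and Posner (2003). Its only maximizer is $t_*\in(0,v)$, which contradicts (7).

As $K\downarrow x_0q$, the optimal cost tends to zero, so $J$ converges uniformly to a multiple of (9). By (7), the support shrinks to $t_*$. ∎

For example, take an all-equity account with a 5% premium, 16% volatility and a 40-year horizon. Then $\theta\approx1.95$ and $\sqrt v\approx1.01$. A continuous stream is needed exactly when $\alpha$ lies between about 2.4% and 16.7%. At $\alpha=5\%$, a nearly funded saver should pay in a short window around year 27.

### 3.3 The Kelly bound is sharp

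**Theorem 3.** *Let $\theta\in(0,1)$ be constant, and choose $\alpha$ so that $0<\kappa<1-\theta$. If $K>x_0q$ is close enough to $x_0q$, every solution of (2) is a single lump sum at a date in $(0,v)$.*

**Proof.** First take $\mu=0$ and $K=x_0q$. By (5) and (9), $b=1/v$ and $\Theta(t_*)=\theta$.

Both $X_t$ and $R_t$ are now lognormal; let $r$ be the density of $R_t$. Under the weight $f_tr/J$, the variable $y=\log x$ is Gaussian, with some mean $\bar y$ and variance $t(v-t)/v$. Also $-xr'/r=\Theta+(y-\bar y)/(v-t)$. Taking expectations under this weight,
$$a=\mathbb E\Big[e^{-y}\Big(\Theta+\frac{y-\bar y}{v-t}\Big)\Big]=\mathbb E[e^{-y}]\,\Big(\Theta-\frac tv\Big).$$
At $t_*$, the last factor is $\theta+\kappa-1<0$.

By the continuity principle of Appendix A, $a<0<b$ on a fixed interval around $t_*$ whenever $|\mu|$ and $K-x_0q$ are small. By (5), $\log J$ is strictly concave on that interval. As in Theorem 2(3), the support of an optimal plan lies inside the interval when $K$ is close to $x_0q$. By (7), it is a single point. ∎

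## 4 Summary

For a non-increasing equity weight at or below the Kelly weight, the cheapest way to meet a goal is one uninterrupted window of payments. Without income constraints, the saver pays inside the window at the rate that holds the induced relative risk aversion $\Theta$ at $\omega_K/\omega$. This is the risk aversion for which Merton's rule would select the fiduciary's portfolio. For a constant weight and $\alpha\le1/2$, the window has positive length exactly when $0<\kappa<1$.

Two questions remain open. We have not proved that the optimal plan is unique when the window has positive length. Formula (6) is also implicit, since $a$ and $b$ depend on the plan, and we have no closed form for the endpoints of the window.

## Appendix A: Marginal values and the equations of motion

**Proof of Proposition 1.** Fix $t>0$. For $s\le t$ write $W_s=B_s+sN/\sqrt t$, where $N$ is standard normal and $B$ is an independent Brownian bridge. By (1),
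$$t^{k/2}x_0G_{0,t}\le\partial_N^kX_t\le t^{k/2}X_t\qquad(k\ge1).$$
So $X_t$, its $N$-derivatives and $1/\partial_NX_t$ have moments of all orders. Repeated Gaussian integration by parts in $N$ then bounds $|\xi|^k\,|\mathbb E[X_t^je^{i\xi X_t}]|$ for all $j,k$.

Hence $f_t$ is a Schwartz function. These densities form a bounded, and therefore relatively compact, subset of Schwartz space when $|\mu|$ and $1/t$ are bounded. This yields a *continuity principle*: within such a family, convergence in law of $X_t$ and $R_t$ implies convergence of every bracket $\langle\mathcal O\rangle$.

Call a plan *discrete* if it has finite support. Appendix B.2 shows that $f_t$ is unimodal for discrete plans, and unimodality passes to weak limits.

Now take $t=v$. For fixed $B$, the map $N\mapsto X_v$ increases from $\mu\{v\}$ to $\infty$. For a regular plan it equals $K$ at a unique $N^*$, which depends continuously on $(\mu,K)$. Thus $P(\mu)=\mathbb E\,\Phi(-N^*)$. Implicit differentiation gives (3) with
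$$J(s)=\mathbb E\Big[\varphi(N^*)\,\frac{G_{s,v}}{\partial_NX_v}\Big|_{N=N^*}\Big].\tag{A.1}$$
The integrand is at most $\varphi(N^*)/(\sqrt v\,x_0G_{0,s})\le Ce^{\sup|B|}$. This justifies the differentiation and proves joint continuity. Finally, differentiating $P(\mu+\varepsilon\delta_t)=\mathbb P(X_t+\varepsilon\ge R_t)$ gives $J(t)=\mathbb Ef_t(R_t)$. ∎

**Proof of Proposition 2.** Start with a discrete plan, and put $D=x\partial_x=\mathsf D-1$. Between payments, for Schwartz functions $g$,
$$\partial_tf_t=\big[\tfrac12\mathsf D^2-(\theta-\tfrac12)\mathsf D\big]f_t,\qquad \frac d{dt}\mathbb Eg(R_t)=-\mathbb E\Big(\big[\tfrac12D^2-(\theta-\tfrac12)D\big]g\Big)(R_t).$$
The two operators in square brackets commute with $\mathsf D$, and their difference is $\mathsf D-\theta$. Therefore
$$\frac d{dt}\langle\mathsf D^k\rangle=\langle\mathsf D^k(\mathsf D-\theta)\rangle .$$
A payment $c$ shifts both $X_t$ and $R_t$ by $c$. It leaves $J$ and $\langle\partial_x\rangle$ unchanged, and adds $c\langle\partial_x\rangle$ to $\langle\mathsf D\rangle$. This proves (5) for discrete plans. It also shows that $\langle\partial_x\rangle$ is Lipschitz away from $t=0$, uniformly for bounded $|\mu|$.

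For a general plan, fix $0<s<t\le v$ and take grids containing $0,s,t,v$, with mesh tending to zero. Move the mass of each cell $(s_i,s_{i+1}]$ to its right endpoint. The resulting plans are eventually regular.

By the continuity principle, all brackets converge boundedly at $s$, at $t$, and at every point between them that is not an atom of $\mu$. The Lipschitz bound and Proposition 1 make the convergence of $a$ uniform on $[s,t]$. So the integrated form of (5) passes to the limit. The statements about $b$ also follow from the continuity principle.

For the last assertion, let $m>0$ be a mode of $f_t$. Then
$$J\cdot\big(ma-(\Theta-1)\big)=\mathbb E\big[(m-R_t)f_t'(R_t)\big].$$
The function $(m-x)f_t'(x)$ is nonnegative, and positive on some interval in $(0,\infty)$.

The law of $R_t$ charges every such interval. Indeed, $R_t$ is a continuous functional of the path, and along the paths $W_s-W_t=\lambda(s-t)$, $\lambda\in\mathbb R$, it takes every positive value. So the expectation is positive, and $\Theta(t)\ge1$ forces $a(t)>0$. For $\Theta(t-)$, apply the same argument to $X_t-\mu\{t\}$ and $R_t-\mu\{t\}$. ∎

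## Appendix B: Proof of the sign rule

### B.1 Facts about Thorin's class

Thorin's class $\mathcal T$ is the smallest class of laws on $\mathbb R$ that contains the gamma laws and their reflections, and is closed under convolution and weak limits. It contains the constants. We use four known facts.

**(F1)** (Bondesson, 1992.) A nonnegative $X$ belongs to $\mathcal T$ exactly when
$$\mathbb Ee^{-sX}=\exp\Big(-d_0s-\int\log(1+s/\lambda)\,U(d\lambda)\Big)$$
for some $d_0\ge0$ and some positive measure $U$ on $(0,\infty)$. These laws are self-decomposable, and hence unimodal (Yamazato, 1978).

**(F2)** (Kwaśnicki, 2020, Corollary 1.2.) If a law in $\mathcal T$ has a smooth density, the $n$-th derivative of that density changes sign exactly $n$ times.

**(F3)** (Karlin, 1968.) Gaussian convolution does not increase the number of sign changes of a function. It also preserves the property of never being negative at one point and positive at a later one.

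**(F4)** (Kloster, 2026, Corollary 1.1; Bondesson, 1992, for $Y\ge0$.) If $Y\in\mathcal T$ and $G$ is an independent lognormal variable, then $GY\in\mathcal T$.

Since (F4) is recent, we include a direct proof. By approximation, let $Y=\sum a_i\gamma_i$ be a finite sum of independent gamma variables, with distinct $|a_i|>0$ and shapes $\beta_i<1$. Put $\beta=\sum\beta_i$. On the upper half-plane define
$$M(\zeta)=\prod(1-a_i\zeta)^{-\beta_i},\qquad \tilde M(\zeta)=\mathbb EM(G\zeta).$$
On the real axis, $\arg M$ is nondecreasing with total increase $\pi\beta$. As a Gaussian convolution, $\tilde M$ is an entire function of $\log\zeta$. Uniformly in the closed half-plane, it is $1+O(|\zeta|)$ at zero and asymptotic to a nonzero multiple of $\zeta^{-\beta}$ at infinity.

Apply (F3) to $\operatorname{Im}(e^{-i\vartheta}M)$ on each half-axis, and integrate the number of sign changes over $\vartheta\in(0,\pi)$. This shows that the continuous branch of $\arg\tilde M$ modulo $\pi$ has total variation at most $\pi\beta$ on $\mathbb R$. By the argument principle, its net increase is $\pi\beta$, plus $2\pi$ for each interior zero and $\pi$ for each real zero.

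So $\tilde M$ has no zeros, and its boundary argument is nondecreasing. The Poisson formula gives
$$\log\tilde M(\zeta)=-\frac1\pi\int\log(1-\zeta/x)\,d\arg\tilde M(x).$$
At $\zeta=i\xi$, this exhibits the law of $GY$ as a limit of sums of gamma variables with real coefficients, proving (F4).

We also record two consequences of (F2). Let $g$ be a Schwartz density in $\mathcal T$ that is positive on a right half-line. The signs of $g''$ are $+,-,+$, and $g'(\pm\infty)=0$. Therefore
$$g'(c)<0\ \Longrightarrow\ g'<0\text{ on }[c,\infty),\tag{B.1}$$
$$g'(0)<0\text{ and }g''(c)<0\text{ for some }c\ge0\ \Longrightarrow\ g''(0)\le0 .\tag{B.2}$$
For (B.2), note that $g''$ must also be negative somewhere to the left of $0$.

### B.2 The densities of wealth and required wealth

By the approximation in Appendix A, it suffices to prove Proposition 3 for discrete plans. Write $X=X_t$ and $R=R_t$, with densities $f$ and $r$.

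The variable $X$ is built from a lognormal variable by adding positive constants and multiplying by independent lognormals. The variable $R$ is built in the same way, except that the constants are subtracted. Both densities are therefore Schwartz functions, and both laws lie in $\mathcal T$ by (F4). The density $f$ is positive exactly on some $(x_*,\infty)$ with $x_*\ge0$, and $r$ is positive on $(0,\infty)$.

Put $\ell_f=xf'/f$ and $\ell_r=xr'/r$. We claim that, on these half-lines,
$$\max(\ell_f,0)\ \text{ and }\ \min(\ell_r,0)\ \text{ are nonincreasing.}\tag{B.3}$$

This holds for lognormal laws. A shift by $c>0$ replaces $\ell_f(x)$ by $\frac x{x-c}\ell_f(x-c)$ and $\ell_r(x)$ by $\frac x{x+c}\ell_r(x+c)$, and so preserves (B.3).

To treat multiplication, restate (B.3) as follows: for each $\beta>0$, neither $xf'-\beta f$ nor $xr'+\beta r$ passes from negative to positive values on $(0,\infty)$. Lognormal multiplication is a Gaussian convolution in $\log x$ and commutes with $x\partial_x$. By (F3), it preserves this property. The claim follows.

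In particular, $f$ is unimodal with a first mode $m_f$, and is log-concave on $(x_*,m_f]$. Also $\ell_f\to\infty$ at $x_*$, because $f$ vanishes there to infinite order.

Let $e_\lambda$ be an independent exponential variable of rate $\lambda$, and let $f^\lambda$ be the density of $X+e_\lambda$. Put
$$h(c)=\mathbb Er(X+c),\qquad h^\lambda(c)=\mathbb Eh(c+e_\lambda).$$
These are the densities of $R-X$ and $R-X-e_\lambda$, so they lie in $\mathcal T$. We have $(f^\lambda)'=\lambda(f-f^\lambda)$ and $(h^\lambda)'=\lambda(h^\lambda-h)$. Differentiating the Laplace transform in (F1) gives
$$xf=d_0f+\int\lambda^{-1}f^\lambda\,U(d\lambda),\qquad (xf)'=d_0f'+\int(f-f^\lambda)\,U(d\lambda).\tag{B.4}$$
The integrals converge uniformly, since $\int\lambda^{-1}U(d\lambda)\le\mathbb EX$.

The hypothesis $a>0$ means $h'(0)<0$. By (B.1), $h'<0$ on $[0,\infty)$, and so $(h^\lambda)'(0)<0$. Since $\Theta h(0)=-\int xfr'$, (B.4) shows that $\Theta>0$.

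### B.3 A bound to the right of the mode

We show that
$$\int\Big(1-\frac{f^\lambda(x)}{f(x)}\Big)_+U(d\lambda)\le1\qquad(x\ge m_f).\tag{B.5}$$

Fix such an $x$, and let $U_1$ be the restriction of $U$ to $\{\lambda:f^\lambda(x)<f(x)\}$. Split $X=X_1+X_2$ into independent terms, where $X_1$ has measure $U_1$ and no constant part.

By (F1), $X_1$ is unimodal about some $m_1\ge0$. Khinchine's representation gives $X_1=m_1+YY'$ in law, with $Y$ uniform on $(0,1)$ and independent of $Y'$. For a smooth test function $g\ge0$, integrating over $Y$ gives
$$\mathbb E\big[g(X)+(X_1-m_1)g'(X)\big]=\mathbb Eg(X_2+m_1+Y')\ge0 .$$
As in (B.4), $\mathbb E[X_1g'(X)]=-\iint g\,(f-f^\lambda)\,dx\,U_1(d\lambda)$. Since $g$ is arbitrary,
$$\int(f-f^\lambda)\,U_1(d\lambda)\le f+m_1f'$$
at every point. At our point $x$ we have $f'(x)\le0$, which gives (B.5).

### B.4 Extra cash raises relative risk aversion

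We next prove that
$$I:=\int(xf'-\Theta f)\,r'\,dx\ge0.\tag{B.6}$$
The method of matching sign changes goes back to Yamazato (1978). Let $m$ be a mode of $r$, and choose $x_1\in(x_*,m_f)$ with $\ell_f(x_1)=\Theta$.

*Case 1: $m\le x_1$.* Put $\gamma=-\ell_r(x_1)\ge0$ and $w=xr'+\Theta r$. Integration by parts gives
$$I=\int_0^\infty(xf'-\Theta f)(xr'+\gamma r)\frac{dx}x+\gamma\int_0^\infty fw\,\frac{dx}x .$$
By (B.3), both factors in the first integral are nonnegative before $x_1$ and nonpositive after it. The function $w$ changes sign once, from $+$ to $-$, and $\int fw=0$. Since $1/x$ is decreasing, the second integral is nonnegative too.

*Case 2: $x_1<m<m_f$.* Put $\beta=\ell_f(m)\in[0,\Theta]$. Then
$$I=\int(xf'-\beta f)\,r'\,dx+(\Theta-\beta)\,|h'(0)|,$$
and the integrand is nonnegative.

*Case 3: $m\ge m_f$.* At $c=m-m_f$, the two factors in
$$h''(c)=-\int f'(x)\,r'(x+c)\,dx$$
have the same sign. By (B.1), both are strictly negative for large $x$. So $h''(c)<0$, and (B.2) gives $h''(0)\le0$.

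Fix $\lambda$ and put $k=f^\lambda/f$. On $(x_*,m_f]$ we have $k<1$, and $k$ is nondecreasing by log-concavity of $f$. Beyond $m_f$,
$$k'=\lambda(1-k)-kf'/f\ge\lambda(1-k).$$
So $\min(k,1)$ is nondecreasing on all of $(x_*,\infty)$. We claim that
$$(h^\lambda)'(0)\le\min\{k(m),1\}\,h'(0).\tag{B.7}$$

If $k(m)<1$, then $(f^\lambda-k(m)f)\,r'\le0$ everywhere, and integration gives (B.7).

If $k(m)\ge1$, then $f^\lambda$ has a mode at or before $m$. The argument just used for $h$ then gives $(h^\lambda)''(0)\le0$. This is (B.7), because $(h^\lambda)''=\lambda\big((h^\lambda)'-h'\big)$.

Combining (B.4), (B.7) and (B.5),
$$\begin{aligned}\int xf'r'\,dx&=-d_0h''(0)-h'(0)+\int\big(h'(0)-(h^\lambda)'(0)\big)U(d\lambda)\\&\ge|h'(0)|\Big[1-\int\Big(1-\frac{f^\lambda(m)}{f(m)}\Big)_+U(d\lambda)\Big]\ge0 .\end{aligned}$$
Since $I=\int xf'r'\,dx+\Theta|h'(0)|$, this proves (B.6).

### B.5 From shifts to scaling

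For $c\ge0$, the pair $(X+c,R)$ has all the properties used above, including $h'(c)<0$. Its relative risk aversion is
$$\Theta_c=-\mathbb E\big[(X+c)\,r'(X+c)\big]/h(c).$$
Differentiation shows that $h(c)\,\partial_c\Theta_c$ is the integral (B.6) for this pair. Hence $\Theta_c\ge\Theta$.

With $w=xr'+\Theta r$, it follows that
$$H(c):=\mathbb Ew(X+c)=(\Theta-\Theta_c)\,h(c)\le0\quad(c\ge0),\qquad H(0)=0 .$$
In particular $H'(0)\le0$. By (4), integration by parts and (B.4),
$$-bJ=\int f\,(x\partial_x+\Theta)^2r\,dx=\int xf\,w'\,dx=d_0H'(0)+\int\mathbb EH(e_\lambda)\,U(d\lambda)\le0 .$$
This proves Proposition 3. ∎

## Appendix C: The left tail of log-wealth

We prove Proposition 4 by a maximum principle in Gaussian quantile coordinates. Borell (2003) used this change of variable for Ehrhard's inequality.

*Reduction.* Let $F$ be the distribution function of $Y_t=\log X_t$. The claim says that
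$$F''\ge t^{-1/2}\,(\varphi\circ\Phi^{-1}\circ F)'\quad\text{on }\{F<\Phi(-\sqrt t)\},$$
in the sense of distributions. This is stable under uniform convergence of $F$. So we may assume that the plan is discrete. We may also replace each jump $y\mapsto\log(e^y+c)$ at a positive time by
$$g(y)=\varepsilon y+(1-\varepsilon)\log(e^y+c),\qquad\text{for which}\quad \varepsilon\le g'\le1,\quad 0\le g''\le g'(1-g').$$
Between jumps, $Y$ is a Brownian motion with deterministic drift.

*Quantile coordinates.* Put $s=\sqrt t$, $\psi(s,z)=F^{-1}(\Phi(z))$ and $\Lambda=s/\psi_z$. At $y=\psi(s,z)$,
$$p=\varphi(z)\Lambda/s,\qquad s\,p'/p=\Lambda_z-z\Lambda .\tag{C.1}$$
Between jumps, $\psi_s=-s\,p'/p$ plus a function of $s$ alone. Differentiating in $z$ gives
$$s\Lambda_s=\Lambda^2(\Lambda_{zz}-z\Lambda_z)+\Lambda-\Lambda^3 .\tag{C.2}$$

*A priori bounds.* Before the first jump, $\Lambda\equiv1$. Afterwards, with constants depending on the plan and on $\varepsilon$,
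$$1\le\Lambda\le C,\qquad|\Lambda_z|\le C(1+|z|).\tag{C.3}$$

To see this, note that a bound $\psi_z\le\varsigma$ or $\psi_z\ge\varsigma$ says that $F$ crosses each normal distribution function of variance $\varsigma^2$ in only one direction. By (F3), diffusion for a time $\delta$ gives the same bound with $\sqrt{\varsigma^2+\delta}$ in place of $\varsigma$. A jump multiplies $\psi_z$ by $g'\in[\varepsilon,1]$. This proves the first part of (C.3), and also $e^{-C(1+y^2)}\le p(y)\le C$.

By (C.1), the second part follows from $|p'/p|\le C(1+|y|)$. This bound survives jumps, by the bounds on $g'$ and $g''$. For diffusion started from a variable $Y_0$ with density $p_0$, we have, ignoring the drift,
$$\frac{p'}p(y)=\mathbb E\Big[\frac{p_0'}{p_0}(Y_0)\,\Big|\,Y_0+\sqrt\delta N=y\Big],\qquad \mathbb E\big[e^{N^2/4}\,\big|\,Y_0+\sqrt\delta N=y\big]\le\frac{\sqrt2\,\sup p_0}{p(y)} .$$
By Jensen's inequality, the conditional mean of $|N|$ is $O(1+|y|)$. So the bound survives diffusion as well.

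*The barrier.* Define
$$\chi(s,z)=e^{-z^2/2}\Big(\frac{e^{s^2/2}}s-\int_{-s}^ze^{u^2/2}du\Big).$$
Direct calculation gives
$$\chi_z=-z\chi-1,\qquad \chi_s=-s^{-2}e^{(s^2-z^2)/2}<0,\qquad (e^{z^2/2}\chi_z)_z=-e^{z^2/2}\chi .$$
For each $s$, $\chi$ is positive exactly on a left half-line, and has its maximum at $z=-s$. Hence
$$\chi\le1/s,\qquad\text{and}\qquad |z|\chi\ge1\ \text{ for }z\le-s .\tag{C.4}$$

We claim that
$$Z:=\Lambda-1+\chi\Lambda_z\ge0\quad\text{wherever }\chi\ge0 .$$
Before the first jump, $Z=0$. A jump replaces $\Lambda$ by $\Lambda/g'(\psi)$, and the new value $\tilde Z$ satisfies
$$g'\tilde Z=Z+(1-g')-s\chi\,g''/g'\ge Z .$$
So jumps preserve the claim.

Between jumps, $Z_z=\chi(\Lambda_{zz}-z\Lambda_z)$. Where $\chi>0$, (C.2) therefore gives
$$sZ_s-\Lambda^2Z_{zz}-\Big[\Lambda^2\Big(z+\frac2\chi\Big)+2\Lambda\Lambda_z\Big]Z_z=(1-3\Lambda^2)Z+(\Lambda-1)^2(2\Lambda+1)+s\chi_s\Lambda_z .\tag{C.5}$$
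Wherever $Z<0$ we have $\Lambda_z<0$, so the right side is strictly positive. On the boundary $\chi=0$, we have $Z=\Lambda-1\ge0$.

To control $z\to-\infty$, put $\Xi=s^L\big(1+(-\sqrt v-z)_+^4\big)$. By (C.3) and (C.4), the coefficient in square brackets is $O(1+|z|)$ for $z\le-\sqrt v$. So for large $L$, the operator on the left of (C.5) is nonnegative on $\Xi$.

For $\eta>0$, the function $Z+\eta\Xi$ tends to $+\infty$ as $z\to-\infty$. If it were negative somewhere between two jumps, it would attain a negative minimum after the initial time, at a point with $\chi>0$. The operator is nonpositive on $Z+\eta\Xi$ at such a minimum, which contradicts (C.5). Letting $\eta\to0$ proves the claim.

*Conclusion.* For $z\le-s$, the claim and (C.4) give $\Lambda_z\ge-(\Lambda-1)|z|$. By (C.1),
$$s\,p'/p=\Lambda_z+|z|\Lambda\ge|z| .$$
This proves Proposition 4. ∎
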